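# Phase Transitions in the Funding Probability of Losing Projects in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When randomly chosen voters add approvals for a losing project in participatory budgeting, experiments show its funding probability jumping abruptly from almost 0 to almost 1. We ask whether the voting rules force this jump. Consider a project that has a supporter, would win with unanimous support, and is at least $\sigma\ge1$ full-paying voters short throughout the count. Under Equal-Shares, with or without Phragmén completion, the jump has relative width $O(1/\sqrt\sigma)$, whatever the numbers of voters and projects. Under Phragmén with $k$ funded projects, the width is $O(\min\{1,\,1/\sqrt\sigma+\ln\ln k/\sigma\})$. Both bounds are tight for large $\sigma$ and $k$. One run of the rule gives a deterministic estimate of where the jump occurs, and for Phragmén its worst-case error obeys a law of the iterated logarithm. Under the completion method used in Wieliczka, the transition need not be sharp.

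## 1 Introduction

In participatory budgeting (PB), residents vote on which projects their city should pay for. Boehmer et al. [2023a] proposed telling the proposers of each losing project how far it was from winning, for example by reporting how many approvals it lacked. Under proportional rules, this number depends on who supplies the approvals. Take 1000 voters, a budget of 1000, and three projects:

| project | cost | 600 voters $x$ | 300 voters $y$ | 100 voters $z$ |
|---|---|---|---|---|
| $a$ | 600 | ✓ | – | – |
| $b$ | 150 | – | ✓ | – |
| $p$ | 150 | – | – | ✓ |

Equal-Shares gives each voter one unit of money and buys $a$ and $b$. The supporters of $p$ end up 50 units short. Each $y$-voter has half a unit left, so 100 well-placed approvals would fund $p$, whereas 499 badly placed ones would not. Randomly placed approvals are much more predictable: 250 of them fund $p$ with probability below 2%, and 350 do so with probability above 98%.

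Boehmer et al. saw such a phase transition for almost all projects in their real-life data. It is their argument that a single number, the 50%-add measure, describes what a project lacks in practice. They compute this number by repeatedly sampling voters and rerunning the rule.

Is the phase transition a feature of the data, or of the rules? In our example it follows from the law of large numbers, because essentially one moment of the count matters. In general, $p$ gets a new chance in every round, each time with different voter balances. Many individually unlikely chances could add up to a long, flat curve.

**Technical Contribution.** We answer the question in terms of the project's *margin* $\sigma$, its smallest shortfall during the count, measured in full-paying voters (above, $\sigma=50$). We assume that $\sigma\ge1$, that the project has a supporter, and that unanimous support would fund it.

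For Equal-Shares, with or without Phragmén completion, the many chances cost only a constant factor in probability. The funding probability satisfies the Chernoff bound of a single round, with the same exponent. Hence the transition has relative width $O(1/\sqrt\sigma)$, and a simple formula gives 50%-add up to a relative error of $3.1/\sqrt\sigma$.

For Phragmén, the number $k$ of funded projects does matter, but only through $\ln\ln k$. We determine the worst-case width up to a constant factor. The worst-case error of our formula is asymptotically $\sqrt{2\ln\ln k/\sigma}$, including the constant 2.

Finally, if Equal-Shares is completed by raising the voters' endowments, then two projects suffice for a transition of constant relative width, even when the margin is arbitrarily large. All proofs are in the appendix.

## 2 Preliminaries

A PB instance $E=(P,V,B)$ has projects $P$ with positive costs, $n$ voters $V$, and a budget $B$. We write $A(a)$ for the set of voters who approve project $a$. A project *fits* if it costs at most the unspent budget. We use the following rules in the form given by Boehmer et al. [2023a], with ties broken by a fixed order.

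**Phragmén (Ph)** [Brill et al., 2017; Los et al., 2022]. Each voter $v$ has a balance $b_v$, which starts at zero and grows at unit speed. A project that fits is bought as soon as its approvers jointly hold its cost, and their balances drop to zero. The rule stops when no remaining approved project fits.

**Equal-Shares (Eq)** [Peters and Skowron, 2020; Peters et al., 2021]. Balances start at $\beta=B/n$ and never grow. Project $a$ is affordable at rate $q\in[0,1]$ if $\sum_{v\in A(a)}\min(b_v,q\cdot\mathrm{cost}(a))=\mathrm{cost}(a)$. Each round buys the remaining project with the lowest rate, and the summands are the payments. The rule stops when nothing is affordable.

**Eq/Ph** runs Eq and then continues with Ph from the final balances.

Fix a losing project $p$ with cost $c$ and $s\ge1$ supporters, and let $k$ be the number of projects funded in $E$. Let $U=V\setminus A(p)$ and $N=|U|$. A set $X\subseteq U$ is *successful* if $p$ is funded once the voters in $X$ add it to their ballots. We assume throughout that $U$ is successful.

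Let $F(\ell)$ be the probability that a uniformly random $\ell$-subset of $U$ is successful, and let $\ell_\alpha=\min\{\ell:F(\ell)\ge\alpha\}$. The 50%-add measure is $\ell_{0.5}$. The *width* of the transition is
$$\omega=(\ell_{0.98}-\ell_{0.02})/\ell_{0.5}.$$

For a function $w$ on the voters, we write $w(X)=\sum_{v\in X}w(v)$ and $\bar w=w(U)/N$. We put $x_+=\max(x,0)$ and
$$I(\lambda)=\lambda-1-\ln\lambda .$$

## 3 The Transition and How to Locate It

| | Eq | Eq/Ph | Ph |
|---|---|---|---|
| factor $K$ | $6$ | $50$ | $11(\log_2k+3)$ |
| worst-case width | $\Theta(1/\sqrt\sigma)$ | $\Theta(1/\sqrt\sigma)$ | $\Theta(\min\{1,\,1/\sqrt\sigma+\ln\ln k/\sigma\})$ |
| bound on $\lvert\ell_{0.5}/\ell^*-1\rvert$ | $3.1/\sqrt\sigma$ | $3.1/\sqrt\sigma$ | $(1+o(1))\sqrt{2\ln\ln k/\sigma}$ |

*Table 1: Our results, where $\ell^*$ is the estimate from Definition 3.2. Asymptotic entries are for large $\sigma$ and $k$.*

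Measuring a candidate's success by added approvals goes back to Faliszewski et al. [2017], and 50% thresholds to Boehmer et al. [2021]. Funding probabilities in PB have also been studied under random changes to ballots [Boehmer et al., 2023b] and random deletion of projects [Faliszewski et al., 2026]. These works give complexity results and experiments. We know of no earlier bound on the width of the transition. The sharp-threshold theorem of Friedgut and Kalai [1996] does not apply, since it would require symmetry among the voters.

### 3.1 Margin and Mean-Add Measure

We record the run on $E$ at certain *checkpoints*. At checkpoint $i$, every voter has an *offer* for $p$. The *cap* $\tau_i$ is the offer of a voter who has spent nothing.

- For Eq, there is a checkpoint at the start of each round, where $q_i$ is the rate of the project bought, and one at termination, where $q_i=1$. Voter $v$ offers $\min(b_v,q_ic)$, and $\tau_i=\min(\beta,q_ic)$.
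- For Ph, consider each time $t$ at which something is bought. There is a checkpoint just before the first purchase at time $t$, provided that $p$ still fits. Voter $v$ offers $b_v$, and $\tau_i=t$.
- Eq/Ph has checkpoints of both kinds. At time $t$ of its second phase, $\tau_i=\beta+t$.

The *weight* $u_i(v)\in[0,1]$ is $v$'s offer divided by $\tau_i$. The *deficit* is $D_i=c/\tau_i-u_i(A(p))$. The next lemma restates the observation behind the optimist and pessimist algorithms of Boehmer et al. [2023a].

**Lemma 3.1.** *Consider Eq, Ph, or Eq/Ph. If $u_i(X)>D_i$ for some $i$, then $X$ is successful. If $X$ is successful, then $u_i(X)\ge D_i$ for some $i$, and all supersets of $X$ are successful.*

In particular, all deficits are nonnegative.

**Definition 3.2.** The *margin* of $p$ is $\sigma=\min_iD_i$. Its *mean-add* measure is $\ell^*=\min_i D_i/\bar u_i$, taken over checkpoints with $\bar u_i>0$.

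Thus $\ell^*$ is the number of approvals that $p$ would need if every non-supporter were an average one. In our example, $\ell^*=300$. For the rest of this section we assume $\sigma\ge1$. Then $\sigma\le\ell^*\le N$, and every successful set has at least $\sigma$ members.

For Ph, the margin is essentially the singleton-add measure, which counts the new voters approving only $p$ that are needed to fund it. Such voters always have weight 1, so singleton-add lies in $[\sigma,\sigma+1]$. For Eq, the margin corresponds to a variant of singleton-add in which newcomers do not dilute the endowments. It satisfies $\sigma\ge c/\beta-s$, because $\tau_i\le\beta$.

### 3.2 Location of the Transition

Lemma 3.1 alone does not imply a sharp transition. Every monotone family whose minimal sets have size at least $\sigma$ has a description of that form, with one inequality per minimal set. A union bound over the checkpoints would give the next theorem with $K=k+1$. The way the rules spend money gives much more.

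**Theorem 3.3.** *Let $1\le\ell\le N$ and $\lambda=\ell/\ell^*$. Then*
$$F(\ell)\le K e^{-\sigma I(\lambda)}\ \text{ if }\lambda<1,\qquad 1-F(\ell)\le e^{-\sigma I(\lambda)}\ \text{ if }\lambda>1,$$
*where $K=6$ for Eq, $K=50$ for Eq/Ph, and $K=11(\log_2k+3)$ for Ph.*

Under Eq, a voter's weight never increases, which lets us control all rounds with one martingale. Under Ph, weights rise and fall. However, a balance is an integral of indicators of the form "this voter has spent at most $y$", and each indicator is monotone in time. So we lose only a constant per doubling of time, and only about $\log_2 k$ doublings matter. Under Eq/Ph, the budget constraint keeps most late weights close to 1, so only the first few doublings matter.

**Corollary 3.4.** *For Eq, Ph, and Eq/Ph, both $\sigma$ and $\ell^*$ can be computed during one run of the rule, with $O(n)$ extra arithmetic operations per checkpoint. If $\sigma\ge1$, then*
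$$1-\sqrt{2\ln(2K)/\sigma}\ \le\ \ell_{0.5}/\ell^*\ \le\ 1+3/\sqrt\sigma .$$

The constants are small enough to be informative. Boehmer et al. [2023a] discuss Project 18 from Wieliczka, which cost 51 000 PLN and had 163 votes, in an election with 6586 voters and a budget of one million PLN. Under Eq without completion, these four numbers already give $\sigma>172$. Whatever the ballots are, the funding probability is below 2% for $\ell\le0.76\,\ell^*$ and above 98% for $\ell\ge1.23\,\ell^*$.

### 3.3 Width of the Transition

For Ph, Theorem 3.3 bounds the width by $O(\sqrt{\ln K/\sigma})$. This is not the true order: many rounds can shift the transition more easily than they can widen it.

**Theorem 3.5.** *Let $\sigma\ge1$. For Eq and Eq/Ph, $\omega=O(1/\sqrt\sigma)$. For Ph,*
$$\omega=O\Big(\min\Big\{1,\ \frac1{\sqrt\sigma}+\frac{\ln\ln(k+2)}{\sigma}\Big\}\Big).$$

## 4 The Bounds in the Worst Case

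The dependence on the margin is already attained when only one moment of the count matters.

**Proposition 4.1.** *For each of Eq, Ph, and Eq/Ph and every large $\sigma_0$, there is an instance with $\sigma\ge\sigma_0$, $k\le8$, and $\omega=\Omega(1/\sqrt{\sigma_0})$. Moreover, for every positive $\lambda\ne1$ there are instances with $k\le 8$, $\sigma\to\infty$, and $\ell/\ell^*\to\lambda$, on which the probability bounded in Theorem 3.3 equals $e^{-(1+o(1))\sigma I(\lambda)}$.*

### 4.1 The Iterated Logarithm for Phragmén

Phragmén can give $p$ a fresh chance, with an arbitrary set of rich voters, each time the clock grows by a constant factor. The difficulty is to keep the supporters of $p$ just short of its cost at these moments, and far short at all other checkpoints. We do so with two groups of supporters who spend their money with slightly different periods.

**Lemma 4.2.** *Let $d\ge1$ and $\Gamma\ge2$ be integers, and let $M_1,\dots,M_L$ be subsets of an $N$-element set $U$, all of size $m\ge d$. There is an instance in which $p$ loses under Ph, its set of non-supporters is $U$, and:*

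1. *$X$ is successful if and only if $|X\cap M_j|\ge d$ for some $j$;*
2. *$\sigma=(d-\frac12)\frac{1-\Gamma^{-1}}{1-\Gamma^{-L}}$ and $\frac{N(d-1/2)}{m+1/3}\le\ell^*\le\frac{N(d-1/2)}{m}$;*
3. *$\Gamma^L-1\le k\le(L+3)\Gamma^L$.*

Disjoint sets $M_j$ shift the transition, and suitably overlapping ones flatten it. As $\ln(2K)=\ln\ln k+O(1)$ for large $k$, the resulting bounds match Corollary 3.4 and Theorem 3.5.

**Theorem 4.3.** *The following hold for Ph.*

1. *For every $\varepsilon>0$, there are instances with arbitrarily large $k$ and $\sigma$ in which*
$$\ell_{0.5}/\ell^*\le1-(1-\varepsilon)\sqrt{2\ln\ln k/\sigma}.$$
2. *For all large $\sigma_0$ and $k_0$, there is an instance with $\sigma\ge\sigma_0$, $k\le k_0$, and*
$$\omega=\Omega\big(\min\{1,\ 1/\sqrt{\sigma_0}+\ln\ln k_0/\sigma_0\}\big).$$

### 4.2 Wieliczka's Completion Method

Wieliczka ran Eq with endowments $\beta,\beta+1,\beta+2,\dots$ [Boehmer et al., 2023a, Appendix A]. If a run exceeds the budget, the previous outcome is returned. Otherwise, the process stops once no further project fits. Here a single voter's choice can decide whether a run overspends, and this destroys the sharp transition.

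**Proposition 4.4.** *Under this rule, there are instances with $n$ voters and two projects in which $\omega\to0.96$ as $n\to\infty$, although singleton-add is at least $(n-4)/3$ and the margin in every executed run of Eq is at least $(n-3)/2$.*

## 5 Future Work

We have run no experiments, and it would be useful to compare mean-add with sampling on real elections. Our lower bounds for Phragmén use unequal costs, so we do not know whether the iterated logarithm is needed in committee elections. It is also open whether some proportional rule has asymptotically narrower transitions than Equal-Shares.

## A Additional Material for Section 3

We use two published inequalities.

**Chernoff's bound without replacement** [Hoeffding, 1963]. If $S$ is the sum of a uniform sample without replacement from numbers in $[0,1]$, and $0<x\le\mathbb ES$, then $\Pr[S\le x]\le e^{-xI(\mathbb ES/x)}$. In particular, $\Pr[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}$.

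**Talagrand's inequality** [Talagrand, 1995, Theorem 5.1]. Let $\mathcal A,\mathcal B$ be sets of bijections $U\to\{1,\dots,N\}$. Suppose that each $\pi\in\mathcal B$ has a vector $\alpha\ge0$ with $\|\alpha\|_2\le1$ such that $\sum_{v:\pi(v)\ne\pi'(v)}\alpha_v\ge t$ for all $\pi'\in\mathcal A$. Then $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-t^2/16}$ under the uniform distribution.

### A.1 Margin and Mean-Add Measure

*Proof of Lemma 3.1.* Until $p$ is bought, the run on the modified instance coincides with the run on $E$.

At an Eq checkpoint, $u_i(X)\ge D_i$ says that $p$ is affordable at a rate of at most $q_i$. This is necessary for buying $p$ there. Strict inequality gives a rate below $q_i$, which is sufficient.

At a Ph checkpoint, strict inequality says that $A(p)\cup X$ would hold more than $c$ while $p$ fits, so $p$ must have been bought earlier. Conversely, suppose that $p$ is bought at time $t$. The original run makes a purchase at some time $t'\ge t$, since otherwise the supporters of $p$ would eventually buy it. The first such $t'$ is a checkpoint. Its balances are at least those with which $p$ was bought, so $u_i(X)\ge D_i$ there.

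Finally, further approvers only add to the money available for $p$ at each moment, so $p$ is bought no later. ∎

### A.2 Location of the Transition

Let $X$ be a uniformly random $\ell$-subset of $U$, and let $\theta\in\mathbb R$. For $w:U\to\mathbb R$, define
$$H(w)=\theta\,w(X)-(e^\theta-1)\,\ell\bar w .$$
Note that $H$ is linear in $w$. Our first lemma combines Hoeffding's comparison of sampling schemes with a standard Poisson martingale argument for empirical processes [Shorack and Wellner, 1986].

**Lemma A.1.** *Let $w_1\le\dots\le w_h$ be functions $U\to[0,1]$, and let $Z=\max_iH(w_i)$. For all real $x$ and $z$, we have $\mathbb E(Z-x)_+\le2e^{-x}$ and $\Pr[Z\ge z]\le2e^{1-z}$.*

*Proof.* For $y\in\mathbb R^h$, put
$$\varphi(y)=\big(\max_i\,[\theta y_i-(e^\theta-1)\ell\bar w_i]-x\big)_+ .$$
This function is convex and nonnegative. It is nondecreasing in every coordinate if $\theta\ge0$, and nonincreasing otherwise.

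Draw independent uniform pairs $(v_j,\xi_j)\in U\times[0,1]$, and let $Y_i$ count the indices $j\le\ell$ with $\xi_j\le w_i(v_j)$. Generate $X$ by extending $\{v_1,\dots,v_\ell\}$ uniformly at random to an $\ell$-set. By symmetry, $X$ is uniform, and given $X$, each of its members is drawn once in expectation. So $\mathbb E[Y_i\mid X]=w_i(X)$, and Jensen's inequality gives $\mathbb E(Z-x)_+\le\mathbb E\varphi(Y)$.

Define $Y'$ like $Y$, but using an independent Poisson number of draws with mean $\ell$. The integer $\ell$ is a median of this number. By monotonicity of $\varphi$, we get $\mathbb E\varphi(Y)\le2\,\mathbb E\varphi(Y')$.

The regions $\{(v,\xi):\xi\le w_i(v)\}$ are nested. Hence $Y'_1,\dots,Y'_h$ has independent Poisson increments, with $\mathbb EY'_i=\ell\bar w_i$. It follows that $\exp(\theta Y'_i-(e^\theta-1)\ell\bar w_i)$ is a martingale with mean 1. By Doob's inequality, its maximum reaches $e^z$ with probability at most $e^{-z}$. Integrating over $z\ge x$ gives $\mathbb E\varphi(Y')\le e^{-x}$.

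The tail bound follows from Markov's inequality with $x=z-1$. ∎

At a Ph checkpoint $i$, let $r_i(v)=\tau_i-b_v$. This is all the money that $v$ has spent so far, so it is nondecreasing in $i$.

**Lemma A.2.** *Under Ph or Eq/Ph, let $J$ be a set of Ph checkpoints with caps in $[T/2,T]$. Then $\Pr[\max_{i\in J}H(u_i)\ge z]\le4e^{1-z}$.*

*Proof.* Let $\chi_{i,y}(v)$ be the indicator of $r_i(v)\le y$. Then
$$u_i=\frac1{\tau_i}\int_0^{\tau_i}\chi_{i,y}\,dy .$$
For fixed $y$, the functions $\chi_{i,y}$ are nonincreasing in $i$, so Lemma A.1 applies to $Z_y=\max_{i\in J}H(\chi_{i,y})$. By linearity of $H$, every $i\in J$ satisfies
$$(H(u_i)-x)_+\le\frac1{\tau_i}\int_0^{\tau_i}(Z_y-x)_+\,dy\le\frac2T\int_0^T(Z_y-x)_+\,dy .$$
The right side does not depend on $i$ and has expectation at most $4e^{-x}$. Apply Markov's inequality with $x=z-1$. ∎

**Lemma A.3.** *Under Ph, for all $\theta\in\mathbb R$ and $z>0$,*
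$$\Pr[H(u_i)\ge zD_i\text{ for some }i]\le11(\log_2k+3)\,e^{-z\sigma}.$$

*Proof.* We may assume $z\sigma\ge1$, since otherwise the bound exceeds 1. Let $T$ be the time of the last checkpoint. Its deficit is at most $c/T$, so $c/T\ge\sigma$. The supporters of $p$ earn $sT$ by time $T$. They hold at most $c$ at each of the at most $k$ checkpoints, and they spend nothing in between. Hence $sT\le kc$.

For $j\ge0$, let block $j$ consist of the checkpoints with caps in $(2^{-j-1}T,2^{-j}T]$. In this block,
$$D_i\ge2^jc/T-s\ge(2^j-k)\,c/T .$$
Let $j_0=\lfloor\log_2k\rfloor+1$. For $j=j_0+h$ with $h\ge0$, we have $2^j-k\ge2^h\ge h+1$, so $D_i\ge(h+1)\sigma$. In the first $j_0$ blocks we use $D_i\ge\sigma$. By Lemma A.2, the probability in question is at most
$$4e\cdot e^{-z\sigma}\Big(j_0+\sum_{h\ge0}e^{-h}\Big)\le11(\log_2k+3)\,e^{-z\sigma}.\qquad∎$$

*Proof of Theorem 3.3.* Let $\lambda>1$, and let checkpoint $i$ attain $\ell^*$. Then $\mathbb E\,u_i(X)=\lambda D_i$, and failure requires $u_i(X)\le D_i$. By Chernoff's bound, this has probability at most $e^{-D_iI(\lambda)}\le e^{-\sigma I(\lambda)}$.

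Now let $\lambda<1$. We may assume $\sigma I(\lambda)\ge1$. Take $\theta=\ln(1/\lambda)$. Since $\ell\bar u_i\le\lambda D_i$ at every checkpoint,
$$u_i(X)\ge D_i\quad\Longrightarrow\quad H(u_i)\ge\big(\ln\tfrac1\lambda-(1-\lambda)\big)D_i=I(\lambda)D_i. \tag{1}$$

**Ph.** Combine (1) with Lemma A.3.

**Eq.** Balances only fall, so the rates $q_i$ and the caps $\tau_i$ only rise. Thus $u_i(v)=\min(1,b_v/\tau_i)$ is nonincreasing in $i$. By (1) and Lemma A.1, $F(\ell)\le2e\cdot e^{-\sigma I(\lambda)}$.

**Eq/Ph.** The Eq checkpoints contribute at most $2e\cdot e^{-\sigma I(\lambda)}$, as above. The Ph checkpoints with caps in $[\beta,8\beta]$ contribute at most $12e\cdot e^{-\sigma I(\lambda)}$, by three applications of Lemma A.2.

For $j\ge3$, put $T=2^{j+1}\beta$ and consider the checkpoints with caps in $(T/2,T]$. Since $p$ fits, $r_i(V)\le n\beta-c$. Since its supporters hold at most $c$, we have $r_i(A(p))\ge s\beta-c$. Subtracting gives $\bar r_i\le\beta$. So the functions $w_i=r_i/T$ take values in $[0,1]$, are nondecreasing in $i$, and satisfy $\bar w_i\le2^{-j-1}$.

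Suppose that $u_i(X)\ge D_i$. As $D_i\ge\ell^*\bar u_i$, we get $\ell\tau_i-r_i(X)\ge\ell^*(\tau_i-\bar r_i)$. Using $\tau_i-\bar r_i\ge T/4$, this gives
$$\ell\bar w_i-w_i(X)\ge\Delta,\qquad\text{where }\Delta=(\ell^*-\ell)/4 .$$
Now take $\theta=-\psi$ with $\psi=2^{j+1}\Delta/\ell$. From $1-e^{-\psi}\ge\psi-\psi^2/2$ we obtain
$$H(w_i)\ge\psi\Delta-2^{-j-2}\psi^2\ell=2^{j-4}\,\ell^*\frac{(1-\lambda)^2}{\lambda}\ge2^{j-3}\sigma I(\lambda).$$
The last step uses $I(\lambda)\le(1-\lambda)^2/(2\lambda)$ for $\lambda<1$. By Lemma A.1, all $j\ge3$ together contribute at most
$$2e\sum_{h\ge0}e^{-2^h\sigma I(\lambda)}\le4e\cdot e^{-\sigma I(\lambda)} .$$
The three factors sum to $18e<50$. ∎

*Proof of Corollary 3.4.* One pass over the voters yields $D_i$ and $\bar u_i$. We have $I(\lambda)\ge(1-\lambda)^2/2$ for $\lambda\le1$, and $I(1+\sqrt{2y}+y)\ge y$ for $y\ge0$. For $0<\alpha<1$ and $y=\frac1\sigma\ln\frac1{1-\alpha}$, Theorem 3.3 therefore gives
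$$1-\sqrt{2\ln(K/\alpha)/\sigma}\ \le\ \ell_\alpha/\ell^*\ \le\ 1+\sqrt{2y}+y+1/\sigma . \tag{2}$$
The term $1/\sigma\ge1/\ell^*$ accounts for rounding up. Take $\alpha=1/2$ and use $\sigma\ge1$. ∎

### A.3 Width of the Transition

*Proof of Theorem 3.5.* We first bound $\omega$ by a constant, following Bollobás and Thomason [1987]. The union of 200 independent uniform $\ell$-sets extends to a uniform set of size $\min(200\ell,N)$. Since $0.98^{200}<0.02$, we get $\ell_{0.98}\le200\,\ell_{0.02}$, so $\omega\le200$. Together with (2), this settles Eq and Eq/Ph.

For Ph, let $\delta=C(1/\sqrt\sigma+\ln K/\sigma)$, where $C$ is a large absolute constant. We may assume $\delta\le1$. Let $\ell=\ell_{0.02}$ and $h=\lceil\delta\ell\rceil$. We show that $\ell_{0.98}\le\ell+h$. Since $\ell\ge\sigma$, this gives $\omega\le\delta+1/\sigma$, as required.

We may assume $\ell+h<N$, so $\rho=(N-\ell)/\ell$ is at least $\delta$. Call checkpoint $i$ *flat* if $u_i(U)<(1+\rho/4)D_i$, and *steep* otherwise. Let $X$ be a uniform $\ell$-set.

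**Flat checkpoints rarely matter.** Suppose that $u_i(X)\ge D_i$ for a flat $i$.

- If $\rho\ge1$, then $\ell\bar u_i=u_i(U)/(1+\rho)\le\frac58D_i$. With $\theta=\ln\frac85$, we get $H(u_i)\ge I(\frac58)D_i\ge\delta D_i/14$.
- If $\rho<1$, consider the uniform $(N-\ell)$-set $U\setminus X$. Its weight is at most $\rho D_i/4$, whereas $(N-\ell)\bar u_i=\rho\,u_i(U)/(1+\rho)\ge\rho D_i/2$. Define $H$ for this set, with $\theta=-\ln2$. Then $H(u_i)\ge(1-\ln2)\rho D_i/4\ge\delta D_i/14$.

In either case, Lemma A.3 bounds the probability that such an $i$ exists by $Ke^{-\delta\sigma/14}\le0.01$. Let $Y(X)$ be the maximum of $u_i(X)/D_i$ over steep $i$. Since $F(\ell)\ge0.02$, we have $\Pr[Y\ge1]\ge0.01$.

**Most samples almost succeed.** Associate with a bijection $\pi$ the set $X_\pi=\{v:\pi(v)\le\ell\}$. Let $\mathcal B=\{\pi:Y(X_\pi)\ge1\}$ and $\mathcal A=\{\pi:Y(X_\pi)\le1-\delta/8\}$.

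For $\pi\in\mathcal B$, choose a steep $i$ with $u_i(X_\pi)\ge D_i$. Put $y(v)=u_i(v)/u_i(X_\pi)$ on $X_\pi$, and $y(v)=0$ elsewhere. These numbers sum to 1 and satisfy $y(v)\le u_i(v)/D_i\le1/\sigma$, so $\|y\|_2^2\le1/\sigma$. For $\pi'\in\mathcal A$ we have $y(X_{\pi'})\le1-\delta/8$. Hence $y(X_\pi\setminus X_{\pi'})\ge\delta/8$, and $\pi$ and $\pi'$ differ on all of this set. Talagrand's inequality with $\alpha=\sqrt\sigma\,y$ yields
$$\Pr[Y\le1-\delta/8]\le100\,e^{-\delta^2\sigma/1024}\le0.01 .$$

**A few more voters close the gap.** Fix $X$ and a steep $i$ with $u_i(X)>(1-\delta/8)D_i$. Add $h$ uniformly random voters from $U\setminus X$. If $u_i(X)>D_i$, the set is already successful. Otherwise $u_i(U\setminus X)\ge\rho D_i/4$, so the new voters have expected weight at least
$$\frac{h}{N-\ell}\cdot\frac{\rho D_i}4\ge\frac{\delta D_i}4 .$$
By Chernoff's bound, they bring at least $\delta D_i/8$, except with probability at most $e^{-\delta\sigma/32}\le0.01$. Thus $F(\ell+h)\ge0.98$. ∎

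## B Additional Material for Section 4

Eq, Ph, and Eq/Ph are unaffected by scaling all costs and the budget, so the rational costs below can be made integral.

### B.1 The Construction for Phragmén

*Proof of Lemma 4.2.*

**Construction.** Let $t_j=\Gamma^j-1$ for $0\le j\le L$, and let $g_j=t_j-t_{j-1}=(1-1/\Gamma)\Gamma^j$. Put
$$T=t_L,\qquad \eta=\tfrac1{3N},\qquad n_3=\Gamma(NT+d),\qquad \mu=(1-\tfrac1\Gamma)(n_3+d-\tfrac12).$$
Then $n_3-\mu>NT$. Choose an integer $n_1$ so large that $\gamma=\mu/n_1\le1/(2T)$ and $n_1\eta-n_3T>NT$.

Project $p$ costs $c=2n_1+2\mu$. Its supporters form three groups $S_1,S_2,S_3$, of sizes $n_1,n_1,n_3$. We split $U$ into at most $2^L$ groups according to membership in the sets $M_j$.

Each group gets a *schedule* $0=x_0<x_1<x_2<\cdots$ with nondecreasing gaps. For each gap there is a project approved by that group alone, whose cost is the gap times the size of the group. As long as these projects fit and $p$ is not bought, the group buys them in order of cost. Its balances are thus reset exactly at the scheduled times. The schedules are:

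- for $S_1$, the times $1,2,\dots,T$;
- for $S_2$, the times $i(1+\gamma)$ with $1\le i\le T-1$;
- for $S_3$, the times $t_1,\dots,t_L$;
- for a group in $U$, the $j$-th time is $t_j$ if the group lies in $M_j$, and $t_j-\eta$ otherwise.

The last schedule has increasing gaps because $g_{j+1}-g_j\ge1>2\eta$. The budget is $c$ plus the cost of all projects scheduled strictly before $T$. So $p$ fits until the first purchase at time $T$. Such a purchase occurs, because the last project of $S_1$ costs less than $c$. Counting projects will give claim 3 once we know that $p$ loses.

**Deficits.** Let $\Delta(t)$ be $c$ minus the supporters' total balance just before the purchases at time $t$.

At a scheduled time that is not an integer, members of $S_1$, $S_2$, and $S_3$ hold at most $1-\eta$, $1+\gamma$, and $T$, respectively. So $\Delta(t)\ge n_1\eta-n_3T>NT$.

At an integer time $t\in(t_{j-1},t_j]$, they hold exactly $1$, $1-(t-1)\gamma$, and $t-t_{j-1}$. Hence
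$$\Delta(t)=\mu(t+1)-n_3(t-t_{j-1})=(d-\tfrac12)g_j+(n_3-\mu)(t_j-t).$$

All these values are positive. So $p$ loses, and the checkpoints are the positive scheduled times. Except at $t_1,\dots,t_L$, we have $\Delta(t)>NT$ and hence $D_i>N$. Those checkpoints affect neither success, nor $\sigma$, nor $\ell^*$.

**Successful sets.** At time $t_j$, each member of $M_j$ holds between $g_j$ and $g_j+\eta$, and every other voter in $U$ holds $\eta$. So $X$ holds between $|X\cap M_j|\,g_j$ and $|X\cap M_j|\,g_j+\frac13$. We compare this with $\Delta(t_j)=(d-\frac12)g_j$. As $g_j\ge1$, Lemma 3.1 gives claim 1, and taking $X=U$ gives the bounds on $\ell^*$. The deficit at $t_j$ is $(d-\frac12)g_j/t_j$. It is smallest for $j=L$, which gives $\sigma$. ∎

### B.2 Lower Bounds

*Proof of Proposition 4.1.* Fix $d\ge2$, let $m$ be large, and let $N=m^2$. Let $M\subseteq U$ have size $m$. For Ph, apply Lemma 4.2 with $L=1$, $\Gamma=2$, and $M_1=M$.

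For Eq and Eq/Ph, let $p$ have one supporter and cost $d+\frac12$, and let $B=n=N+1$. The group $G=U\setminus M$ approves a project of cost $|G|$. The group $M$ approves a project of cost $(1+\eta)m$, where $\eta=1/(3N)$. The checkpoints are as follows.

- In its only round, Eq buys the project of $G$. The deficit is $|G|-1$.
- At termination, the deficit is $d-\frac12$, and the weights on $U$ are the indicator of $M$.
- Eq/Ph has one more checkpoint, at time $\eta$, when all balances have grown by $\eta$. Then $M$ buys its project, and $p$ no longer fits.

For all three rules, a set $X$ with $|X|<N-m-1$ is thus successful exactly if $|X\cap M|\ge d$. As $m\to\infty$, both $\sigma$ and $\ell^*/m$ tend to $d-\frac12$, and
$$F(\lfloor xm\rfloor)\to\Pr[\mathrm{Poisson}(x)\ge d]=\Pr[W_d\le x],$$
where $W_d$ is a sum of $d$ independent exponential variables with mean 1. By the central limit theorem, the 2% and 98% quantiles of $W_d$ are $\Theta(\sqrt d)$ apart, and its median is $(1+o(1))d$. Taking $d=\lceil\sigma_0\rceil+1$ proves the first claim. The second follows from Cramér's theorem, since $I$ is the rate function of the exponential distribution. ∎

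*Proof of Theorem 4.3.*

**Location.** Apply Lemma 4.2 with $\Gamma=L$, $N=m^2$, and disjoint sets $M_1,\dots,M_L$ of size $m$. As $m\to\infty$, we have $\ell^*/m\to d-\frac12$. For a uniform set $X$ of size $\lfloor xm\rfloor$, the counts $|X\cap M_j|$ converge to independent Poisson variables with mean $x$. So $\ell_{0.5}/m$ tends to the median of the minimum of $L$ independent copies of $W_d$.

As $d\to\infty$, this median is $d-(z_L+o(1))\sqrt d$, where $z_L$ is the median of the maximum of $L$ independent standard normal variables. Therefore
$$\lim_{m\to\infty}(1-\ell_{0.5}/\ell^*)=(z_L+o(1))/\sqrt d .$$
As $L\to\infty$, we have $z_L\sim\sqrt{2\ln L}$ and $\ln\ln k\sim\ln L$. Also, $\sigma\ge(1-1/L)(d-\frac12)$. Choosing first $L$, then $d$, and then $m$ large proves part 1.

**Width.** By Proposition 4.1, it suffices to achieve $\omega=\Omega(\min\{1,\ln\ln k_0/\sigma_0\})$. Let $h=\lceil2\sigma_0\rceil$. Let $y$ be the largest even integer such that $y\le h/2$ and $L=3^y$ satisfies $(L+3)2^L\le k_0$. Then $y=\Theta(\min\{\sigma_0,\ln\ln k_0\})$.

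Let $U$ be the disjoint union of sets $R$ and $U'$, with $|R|=\lfloor h/y\rfloor$ and $|U'|=2h$. Then $N\le\frac52h$ and $\frac15\le y|R|/N\le\frac12$.

Choose $h$-subsets $M'_1,\dots,M'_L$ of $U'$ independently and uniformly. A fixed set of $y$ voters avoids $M'_j$ with probability at least $\prod_{i=0}^{y-1}\frac{h-i}{2h-i}\ge3^{-y}$. So it meets all $L$ sets with probability at most $1/e$. By averaging, we can fix the sets so that a uniformly random $y$-subset of $U$ meets all of them with probability at most $1/e$.

Apply Lemma 4.2 with $\Gamma=2$, $M_j=R\cup M'_j$, and $d=m=h+|R|$. Then $\sigma\ge\sigma_0$ and $k\le k_0$. A set is successful exactly if its complement avoids both $R$ and some $M'_j$. Hence
$$F(N-y)\ge1-\frac{y|R|}N-\frac1e>0.02,\qquad F(N-y/2)\le\Big(1-\frac{|R|}N\Big)^{y/2}\le e^{-1/10}<0.98 .$$
It follows that $\omega\ge y/(2N)\ge y/(5h)$. ∎

### B.3 Wieliczka's Completion Method

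*Proof of Proposition 4.4.* Let $B=n$. Project $p$ costs $n-1$ and has one supporter. Project $a$ costs 2 and is approved only by another voter, $v$. All other ballots are empty. Each project fits alone, but they do not fit together. Let $|X|=\ell$.

If $\ell+1<(n-1)/2$, then the first run buys nothing. The second run, with endowment 2, buys only $a$, and the process stops. So $p$ loses. For $X=\emptyset$, the margins in these two runs are $n-2$ and $(n-3)/2$.

If $(n-1)/2\le\ell+1<n-1$, then the first run buys nothing and the second starts by buying $p$. If $v\in X$, then $v$ helps to pay for $p$ and cannot afford $a$, so the outcome is $\{p\}$. If $v\notin X$, then $a$ is bought as well, the run overspends, and the empty outcome is returned. Hence $F(\ell)=\ell/N$ in this range.

For larger $\ell$, the first run buys $p$ and the process stops. Altogether, $\ell_{0.02}$ and $\ell_{0.5}$ are $(\frac12+o(1))n$, while $\ell_{0.98}=(0.98+o(1))n$. So $\omega\to0.96$.

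Finally, add $j\ge1$ new voters who approve only $p$, where $3(j+1)<n-1$. The first three runs have endowments below 3, so $p$ is unaffordable in all of them. The third run buys $a$ and ends the process. Thus singleton-add is at least $(n-4)/3$. ∎
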